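\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[small,bf]{caption}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\suda}{\textsc{Suda}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\define}{\triangleq}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\hA}{\hat{\mathbf{A}}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\hV}{\hat{\mathbf{V}}}
\newcommand{\bW}{\mathbf{W}}
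\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bGam}{\mathbf{\Gamma}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\gf}{\nabla\mathbf{f}}
\newcommand{\agf}{\overline{\nabla\mathbf{f}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cGb}{\bar{\mathcal{G}}}

\title{\bfseries A Short Proof of the Unified Convergence Theorem for
Non-Convex Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents that minimize the average of their smooth non-convex costs
using noisy gradients and communication between neighbors. Alghunaim and Yuan
proved a single convergence theorem for a family of methods, called \suda, that
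contains EXTRA, Exact-Diffusion/D$^2$, and gradient-tracking. Their proof
constructs coordinates in which a joint primal-dual error contracts at every
iteration.

In this work, we prove the theorem without constructing such coordinates and
without estimating any dual error. One summation by parts writes the consensus
error as two explicit sums. The first has orthogonal terms, and the second is
bounded by the Cauchy--Schwarz inequality. This gives the theorem under the
original assumptions and step sizes, with constants that are no larger. The same
estimate yields the companion theorem under the Polyak-\L{}ojasiewicz condition.
The network constants of the individual methods follow from two scalar identities.
\end{abstract}

\section{Introduction}
In decentralized learning, the data are held by $n\ge2$ agents placed on the nodes
of a graph, and a common model has to be trained by passing messages along its
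edges. The task is
\begin{equation}\label{problem}
\underset{x\in\real^d}{\text{minimize}}\quad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\qquad f_i(x)\define\mathbb{E}_{\xi_i}[F_i(x;\xi_i)],
\end{equation}
where $f_i$ is smooth, possibly non-convex, and available only to agent $i$
through stochastic gradients. A method has \emph{linear speedup} if, after $K$
iterations, its mean squared gradient norm is $O(1/\sqrt{nK})$. The number of
iterations after which this rate applies is its \emph{transient time}. It depends
on the spectral gap $1-\lambda$ of the network.

EXTRA \cite{extra}, Exact-Diffusion (ED/D$^2$) \cite{ed,d2}, and
gradient-tracking (GT) \cite{xu,diging} correct the bias that differences between
the $f_i$ cause in decentralized stochastic gradient descent (\textsc{Dsgd}).
Alghunaim and Yuan \cite{AY} treated these methods as instances of a stochastic
unified decentralized algorithm (\suda). Their main theorem
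\cite[Theorem 1]{AY} lowered the transient time from $O(n^3/(1-\lambda)^6)$
\cite{d2,xin} to $O(n^3/(1-\lambda)^2)$ for ED/D$^2$, and to the same order plus
$O(n/(1-\lambda)^{8/3})$ for GT.

In this work, we give a shorter proof of that theorem. Most of the effort in
\cite{AY} goes into making an error vector contract in \emph{one step}. The
theorem does not need this. It needs only a bound on the distance of the iterates
from their average, and that distance has an explicit formula.

\subsection{Related Works}
The proof in \cite{AY} introduces two auxiliary variables, passes to the
eigenbasis of the combination matrix, rescales the dual block, and applies a
similarity transformation obtained from a scaled Jordan form. It then derives a
one-step inequality for the transformed error and iterates it. The transformation
has been adapted to other methods, for example with momentum \cite{hu}. A
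different one-step norm, obtained from converse Lyapunov theory, is used in
\cite{lyap} for GT with convex costs over time-varying graphs. We know of no
proof of the general theorem other than the original one.

Unrolling the consensus error is an established idea for individual methods. The
analysis of D$^2$ in \cite{d2} solves a second-order scalar recursion for each
eigenvalue, but arrives at the weaker rate quoted above. Koloskova, Lin, and
Stich \cite{KLS} unroll GT over windows and collect the coefficients of each
gradient; their bounds carry logarithmic factors. Multi-step arguments have also
been used for non-convex Push-Pull \cite{liang,you}. The work closest to ours is
that of Alghunaim, Cai, and Sayed \cite{ACS}. They write the disagreement of GT as
an exact convolution and control the noise by the squared coefficients. Their
costs are strongly convex and their gradients are centered at the minimizer.
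Formula \eqref{conv} below is the analogue of their Lemma 3 for \suda.

We also borrow the standard descent inequality (see \cite{lian,AY}), the idea of
comparing local gradients with their values at the network average \cite{AY}, and
the small-gain way of closing the estimates \cite{diging}. None of these results
is quoted in our proofs; everything that is needed is proved here.

\subsection{Main Contributions}
\begin{itemize}
\item We prove \cite[Theorem 1]{AY} for the whole \suda\ family and the whole range
of step sizes (Theorem \ref{thm:nc}). The key step is a summation by parts that
centers the convolution at the \emph{moving} average. It leaves two kernels, which
are controlled by a single norm. The complete proof consists of Lemmas
\ref{lem:rep} and \ref{lem:link} and Appendices \ref{app:ineq} and \ref{app:nc}.
Table \ref{tab:compare} shows what it replaces.
\item We compute the network constants of ED/D$^2$, EXTRA, and GT from scalar
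recursions. This also removes from \cite[Corollary 1]{AY} the dependence on the
smallest non-zero eigenvalue of the combination matrix.
\item We deduce the Polyak-\L{}ojasiewicz (PL) result \cite[Theorem 2]{AY} from the
same two inequalities, with explicit constants and a step size condition that does
not involve the PL constant (Theorem \ref{thm:pl}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{The steps of the two proofs.}\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}\toprule
\textsc{Step} & \textsc{Proof in \cite{AY}} & \textsc{This work}\\ \midrule
Quantity estimated & transformed primal-dual error & $\bx^k-\bar\bx^k$ itself\\
Heterogeneity & two changes of variable & summation by parts\\
One-step contraction & eigenbasis and scaled Jordan form & not needed\\
Gradient noise & expansion with a correlated cross term & orthogonal sum\\
ED and GT constants & eigenvector matrices and their inverses & two scalar identities\\
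\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notation.} Bold symbols are network quantities, $\col\{\cdot\}$
stacks its arguments, and $\otimes$ is the Kronecker product. Norms are Euclidean
or spectral, and $\dagger$ denotes the pseudo-inverse. The sum $\sum_{j<k}$ runs
over $j=0,\dots,k-1$, and $0^0=1$. The orthogonal projection onto the vectors with
zero network average is $\bPi\define\bI-\frac1n\one\one^{\mathsf T}\otimes I_d$.

\section{Algorithm Description and Assumptions}
In this section, we recall the setting of \cite{AY}.

\subsection{General Algorithm}
Let $\bx^k=\col\{x_i^k\}_{i=1}^n$ collect the local iterates, and let
$\bg^k=\col\{\nabla F_i(x_i^k;\xi_i^k)\}_{i=1}^n$ collect the stochastic gradients.
Starting from $\bx^0=\one\otimes x^0$ with $x^0\in\real^d$ and $\by^0=\zero$,
\suda\ with step size $\alpha>0$ is
\begin{equation}\label{suda}
\bx^{k+1}=\bA(\bC\bx^k-\alpha\bg^k)-\bB\by^k,\qquad
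\by^{k+1}=\by^k+\bB\bx^{k+1}.
\end{equation}
The matrices $\bA,\bB,\bC$ are built from $\bW=W\otimes I_d$, where $W$ is the
combination matrix of the network. Table \ref{tab:methods} lists the usual
choices. We write
\begin{gather*}
\bar x^k\define\frac1n\sum_{i=1}^n x_i^k,\qquad
\bar\bx^k\define\one\otimes\bar x^k,\qquad
\be^k\define\bx^k-\bar\bx^k=\bPi\bx^k,\\
\gf(\bx)\define\col\{\nabla f_i(x_i)\}_{i=1}^n,\qquad
\agf(\bx)\define\frac1n\sum_{i=1}^n\nabla f_i(x_i),\qquad
\bw^k\define\bg^k-\gf(\bx^k).
\end{gather*}

\begin{table}[t]
\centering\small
\caption{Instances of \suda\ \cite{AY}. The last two columns give the constants
\eqref{constants} when $W$ is positive semi-definite with second largest
eigenvalue $\lambda$.}\label{tab:methods}
\begin{tabular}{lccccc}\toprule
\textsc{Method} & $\bA$ & $\bB^2$ & $\bC$ & $\lambda_a$ & $\lambda_b^2$\\ \midrule
ED/D$^2$ & $\bW$ & $\bI-\bW$ & $\bI$ & $\lambda$ & $1-\lambda$\\
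EXTRA & $\bI$ & $\bI-\bW$ & $\bW$ & $1$ & $1-\lambda$\\
ATC-GT & $\bW^2$ & $(\bI-\bW)^2$ & $\bI$ & $\lambda^2$ & $(1-\lambda)^2$\\
Semi-ATC-GT & $\bW$ & $(\bI-\bW)^2$ & $\bW$ & $\lambda$ & $(1-\lambda)^2$\\
Non-ATC-GT & $\bI$ & $(\bI-\bW)^2$ & $\bW^2$ & $1$ & $(1-\lambda)^2$\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Assumptions}
\begin{assumption}[\bfseries Combination matrix]\label{as:net}
$W$ is symmetric, doubly stochastic, and primitive. The matrices $\bA,\bB^2,\bC$
are polynomials in $\bW$, with $\bA$ and $\bC$ doubly stochastic. The matrix $\bB$
is symmetric and positive semi-definite, with null space
$\{\one\otimes x: x\in\real^d\}$.
\end{assumption}

\begin{assumption}[\bfseries Objective function]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $f^\star\define\inf f>-\infty$.
\end{assumption}

\begin{assumption}[\bfseries Gradient noise]\label{as:noise}
Let $\cF^k$ be generated by $\bx^0,\dots,\bx^k$. Given $\cF^k$, the blocks
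$w_1^k,\dots,w_n^k$ of $\bw^k$ are independent, have mean zero, and satisfy
$\Ex[\|w_i^k\|^2\mid\cF^k]\le\sigma^2$.
\end{assumption}

The next assumption is used only in Theorem \ref{thm:pl}. Its restriction
$\mu\le L$, which is also used in \cite{AY}, is automatic unless $f$ is constant.

\begin{assumption}[\bfseries PL condition]\label{as:pl}
For some $0<\mu\le L$, we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$.
\end{assumption}

With $\hA\define\bPi\bA$, the bounds are expressed through
\begin{equation}\label{constants}
\lambda_a\define\|\hA\|,\qquad
\lambda_b\define\frac1{\|\bB^\dagger\|},\qquad
\zeta_0^2\define\frac1n\|\hA\gf(\bx^0)\|^2,\qquad
\Delta\define f(x^0)-f^\star.
\end{equation}

\section{Fundamental Representation}
In this section, we solve \eqref{suda} for the consensus error $\be^k$.

\subsection{The Consensus Error}
Since $\bB\by^k=\bB^2(\be^1+\dots+\be^k)$, applying $\bPi$ to \eqref{suda} gives
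\begin{equation}\label{erec}
\be^{k+1}=\bA\bC\be^k-\bB^2(\be^1+\dots+\be^k)-\alpha\hA\bg^k,\qquad \be^0=\zero.
\end{equation}
This is a linear time-invariant recursion with input $-\alpha\hA\bg^k$. Its impulse
response $\bM_k$ and step response $\bH_k$ are defined by
\begin{equation}\label{kernel}
\bM_0=\bPi,\qquad \bH_k=\sum_{j<k}\bM_j,\qquad
\bM_{k+1}=\bA\bC\bM_k-\bB^2\bH_{k+1}.
\end{equation}
All these matrices are functions of $\bW$, so they are symmetric and commute.

\begin{lemma}[\bfseries Consensus error formula]\label{lem:rep}
Under Assumption \ref{as:net}, $\be^k=-\alpha(\bp^k+\bq^k)$ for all $k\ge0$, where
\begin{align*}
\bp^k&\define\bH_k\hA\gf(\bx^0)+\sum_{j<k}\bM_{k-1-j}\hA\bw^j,\\
\bq^k&\define\sum_{j<k}\Big[\bM_{k-1-j}\hA\big(\gf(\bx^j)-\gf(\bar\bx^j)\big)
+\bH_{k-1-j}\hA\big(\gf(\bar\bx^{j+1})-\gf(\bar\bx^j)\big)\Big].
\end{align*}
\end{lemma}
\begin{proof}
By superposition,
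\begin{equation}\label{conv}
\be^k=-\alpha\sum_{j<k}\bM_{k-1-j}\hA\bg^j.
\end{equation}
Indeed, if this holds up to time $k$, then
$\be^1+\dots+\be^k=-\alpha\sum_{j<k}\bH_{k-j}\hA\bg^j$, and
\eqref{erec}--\eqref{kernel} give it at time $k+1$. Now substitute
$\bg^j=\bw^j+(\gf(\bx^j)-\gf(\bar\bx^j))+\gf(\bar\bx^j)$ and sum the last term by
parts. With $\bu^j=\hA\gf(\bar\bx^j)$, the relations $\bM_l=\bH_{l+1}-\bH_l$ and
$\bH_0=\zero$ give
\[
\sum_{j<k}\bM_{k-1-j}\bu^j=\bH_k\bu^0+\sum_{j<k}\bH_{k-1-j}(\bu^{j+1}-\bu^j).
\qedhere
\]
\end{proof}

\subsection{Decay of the Responses}
We call $(v,\gamma)$, with $0\le\gamma<1$, a \emph{decay pair} if
\begin{equation}\label{decay}
\big\|\begin{bmatrix}\bM_k&\bB\bH_k\end{bmatrix}\big\|\le v\gamma^k
\qquad\text{for all }k\ge0.
\end{equation}
Since $\bH_k=\bH_k\bPi=\bB\bH_k\bB^\dagger$, a decay pair satisfies
\begin{equation}\label{row}
\|\bM_k\bu+\bH_k\bu'\|^2\le v^2\gamma^{2k}
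\big(\|\bu\|^2+\|\bu'\|^2/\lambda_b^2\big)
\qquad\text{for all }\bu,\bu'\in\real^{dn}.
\end{equation}
This is the only property of the responses that the convergence proofs use.

The theorems of \cite{AY} are stated in terms of the matrix $\bG$ that represents
\begin{equation}\label{G}
\begin{bmatrix}\bA\bC-\bB^2&-\bB\\ \bB&\bI\end{bmatrix}
\quad\text{restricted to }\operatorname{range}(\bPi)\times\operatorname{range}(\bPi)
\end{equation}
in an orthonormal basis. There, $\bG$ is assumed to have spectral radius
$\rho(\bG)<1$, and the constants are $v_1=\|\hV\|$, $v_2=\|\hV^{-1}\|$, and
$\gamma=\|\bGam\|<1$ for a factorization $\bG=\hV\bGam\hV^{-1}$. The next lemma
shows that our results apply with these constants, whichever factorization is
chosen.

\begin{lemma}[\bfseries Admissible constants]\label{lem:link}
The left side of \eqref{decay} is at most $\|\bG^k\|$. In particular,
$(v_1v_2,\|\bGam\|)$ is a decay pair for every such factorization.
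\end{lemma}
\begin{proof}
By \eqref{kernel}, the matrix in \eqref{G} maps $\col\{\bM_k,\bB\bH_k\}$ to
$\col\{\bM_{k+1},\bB\bH_{k+1}\}$, and the initial value is $\col\{\bPi,\zero\}$.
Hence $\|\col\{\bM_k,\bB\bH_k\}\|\le\|\bG^k\|\le v_1v_2\|\bGam\|^k$. The matrix in
\eqref{decay} is the transpose of this one.
\end{proof}

No factorization is needed to know that decay pairs exist. By the spectral radius
formula, $v=\sup_k\gamma^{-k}\|\bG^k\|$ is finite for any $\gamma\in(\rho(\bG),1)$.
For the standard methods, Appendix \ref{app:special} gives an explicit pair.

\begin{lemma}[\bfseries Special cases]\label{lem:special}
If $W$ is positive semi-definite with second largest eigenvalue $\lambda$, then
$(\sqrt8,\frac{1+\lambda}2)$ is a decay pair for every method in Table
\ref{tab:methods}.
\end{lemma}

\begin{remark}[\scshape Why the bias disappears]
A constant gradient $\bu$ contributes $-\alpha\bH_k\hA\bu$ to $\be^k$, and
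$\bH_k\to\zero$ by \eqref{row}. Thus only \emph{changes} in the local gradients
have a lasting effect, however different these gradients are from each other. For
\textsc{Dsgd}, where $\bB=\zero$ and $\bA\bC=\bW$, the step response tends to
$(\bI-\bW)^\dagger$ instead.
\end{remark}

\section{Convergence Results}
We now state the results. The theorems are proved in Appendix \ref{app:proof}.
Throughout, a step size bound with zero denominator is read as $+\infty$.

\subsection{General Non-Convex Costs}
\begin{theorem}[\bfseries Non-convex case]\label{thm:nc}
Let Assumptions \ref{as:net}--\ref{as:noise} hold, let $(v,\gamma)$ be a decay
pair, and let
\begin{equation}\label{step}
\alpha\le\min\left\{\frac1{2L},\ \frac{1-\gamma}{2Lv\lambda_a},\
\frac{\sqrt{\lambda_b(1-\gamma)}}{2L\sqrt{v\lambda_a}}\right\}.
\end{equation}
Then, for every $K\ge1$,
\begin{equation}\label{main}
\begin{aligned}
\frac1K\sum_{k<K}\Big(4\,\Ex\|\nabla f(\bar x^k)\|^2+\Ex\|\agf(\bx^k)\|^2\Big)
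&\le\frac{8\Delta}{\alpha K}+\frac{4\alpha L\sigma^2}{n}
+\frac{8\alpha^2L^2v^2\zeta_0^2}{\lambda_b^2(1-\gamma)K}\\
&\quad+\frac{16\alpha^2L^2v^2\lambda_a^2\sigma^2}{1-\gamma}
+\frac{16\alpha^4L^4v^2\lambda_a^2\sigma^2}{\lambda_b^2(1-\gamma)^2n}.
\end{aligned}
\end{equation}
In particular, let
$\beta=1+\frac{v\lambda_a}{1-\gamma}+\sqrt{\frac{v\lambda_a}{\lambda_b(1-\gamma)}}$
and $\alpha=1/(2L\beta+\sigma\sqrt{K/n})$. Treating $L$, $\Delta$, and the network
quantities as constants, the left side of \eqref{main} is
\begin{equation}\label{rate}
O\left(\frac{\sigma}{\sqrt{nK}}+\frac1K+\frac{n\sigma^2}{n+\sigma^2K}
+\frac{n\zeta_0^2}{nK+\sigma^2K^2}\right).
\end{equation}
\end{theorem}

Taking $v=v_1v_2$ and $\gamma=\|\bGam\|$, as Lemma \ref{lem:link} allows, gives
\cite[Theorem 1]{AY}. That statement has $1$ in place of the factor $4$ on the left
of \eqref{main}, and $12$ in place of $8$ in the $\zeta_0^2$ term. Its step size
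condition and its other constants are the same as ours.

\begin{remark}[\scshape Reading of the constants]
The definitions \eqref{constants} are those used in the proofs and corollaries of
\cite{AY}, where $\lambda_b$ is written $\underline{\lambda_b}$. The displayed
theorem there omits the hats that restrict $\mathbf\Lambda_a$ and
$\mathbf\Lambda_b$ to $\operatorname{range}(\bPi)$. It also attaches the factor
$1/n$ to $\zeta_0$ instead of $\zeta_0^2$, which must be a misprint. To see this,
run EXTRA with $W=\frac12(I+\frac1n\one\one^{\mathsf T})$, $x^0=0$, $\sigma=0$, and
$f_i(x)=\pm(x^2/2+x)$, each sign being taken by half of the agents. Then
$f\equiv0$ and $\agf(\bx^1)=-\alpha$. For $K=2$ the left side is $\alpha^2/2$,
whereas the misprinted right side would be $O(\alpha^2/n)$.
\end{remark}

\begin{corollary}[\bfseries ED/D$^2$, EXTRA, and GT]\label{cor}
Let Assumptions \ref{as:net}--\ref{as:noise} hold with $W$ positive semi-definite,
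and set $\varsigma_0^2\define\frac1n\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2$.
If $\alpha=\sqrt{n/K}$ and $K\ge144nL^2/(1-\lambda)^2$, then for every method in
Table \ref{tab:methods} the left side of \eqref{main} is at most
\[
\frac{8\Delta+4L\sigma^2}{\sqrt{nK}}
+\frac{128\,nL^2\lambda_a^2\varsigma_0^2}{\lambda_b^2(1-\lambda)K^2}
+\frac{256\,nL^2\lambda_a^2\sigma^2}{(1-\lambda)K}
+\frac{512\,nL^4\lambda_a^2\sigma^2}{\lambda_b^2(1-\lambda)^2K^2}.
\]
\end{corollary}
\begin{proof}
Use the pair of Lemma \ref{lem:special}. Condition \eqref{step} holds because
$\alpha L\le(1-\lambda)/12$, $\lambda_a\le1$, and $\lambda_b\ge1-\lambda$.
Moreover, $\zeta_0\le\lambda_a\varsigma_0$ because $\hA=\hA\bPi$.
\end{proof}

Comparing each term with $1/\sqrt{nK}$ recovers the transient times of \cite{AY}.
They are $O(n^3/(1-\lambda)^2)$ for ED/D$^2$ and EXTRA, and
$O(\max\{n^3/(1-\lambda)^2,\,n/(1-\lambda)^{8/3}\})$ for GT.

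\subsection{Costs Satisfying the PL Condition}
\begin{theorem}[\bfseries PL case]\label{thm:pl}
Let Assumptions \ref{as:net}--\ref{as:pl} hold, let $(v,\gamma)$ be a decay pair,
and let
\begin{equation}\label{steppl}
\alpha\le\min\left\{\frac{1-\gamma}{3L},\ \frac{1-\gamma}{\sqrt6Lv\lambda_a},\
\left(\frac{\lambda_b^2(1-\gamma)}{4L^3v^2\lambda_a^2}\right)^{1/3}\right\}.
\end{equation}
Then, for every $k\ge0$,
\begin{equation}\label{mainpl}
\begin{aligned}
\frac1n\sum_{i=1}^n\Ex[f(x_i^k)-f^\star]
&\le(1-\alpha\mu)^k\left(\Delta+\frac{\alpha^2Lv^2\zeta_0^2}{\lambda_b^2}\right)
+\frac{\alpha L\sigma^2}{2\mu n}\\
&\quad+\frac{3\alpha^2L^2v^2\lambda_a^2\sigma^2}{\mu(1-\gamma)}
+\frac{3\alpha^4L^4v^2\lambda_a^2\sigma^2}{\mu\lambda_b^2(1-\gamma)^2n}.
\end{aligned}
\end{equation}
\end{theorem}

With $v=v_1v_2$, this contains \cite[Theorem 2]{AY}, which has $1-\alpha\mu/2$ in
place of $1-\alpha\mu$, $2\Delta$ in place of $\Delta$, and unspecified constants in
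the noise terms. The hypotheses there include the first two bounds in
\eqref{steppl} and $\alpha^3\le\mu\lambda_b^2(1-\gamma)/(8L^4v^2)$. The latter
implies our third bound, since $\mu\le L$ and $\lambda_a\le1$.

\section{Conclusion}
We proved the convergence theorems for \suda\ from an explicit formula for its
consensus error. The network enters through the decay of the impulse and step
responses, and bias correction amounts to the fact that the step response tends to
zero. The formula uses time invariance, so the argument as given applies, like
that of \cite{AY}, to a fixed combination matrix.

\appendix
\section{Special Cases: Proof of Lemma \ref{lem:special}}\label{app:special}
This appendix is needed only for Corollary \ref{cor}. The matrices $\bM_k,\bH_k$
vanish on consensus vectors. On the eigenspace of $\bW$ for an eigenvalue
$t\in[0,\lambda]$, the matrices $\bM_k,\bH_k,\bA\bC,\bB^2$ act as scalars
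$m_k,h_k,a,b$, and
\[
m_0=1,\qquad h_0=0,\qquad h_{k+1}=h_k+m_k,\qquad m_{k+1}=am_k-bh_{k+1}.
\]
With $\gamma=\frac{1+\lambda}2$, we have to show that
$m_k^2+bh_k^2\le8\gamma^{2k}$. This is clear for $k=0$.

\medskip\noindent\textbf{ED/D$^2$ and EXTRA.} Here $a=t$ and $b=1-t$, so
$m_{k+1}=tm_k-(1-t)h_{k+1}$ and $h_{k+2}=t(m_k+h_{k+1})$. Expanding the squares
shows that $tm_k^2+(1-t)h_{k+1}^2$ is multiplied by $t$ at each step. Hence
\[
tm_k^2+(1-t)h_{k+1}^2=t^k.
\]
The left side bounds $bh_{k+1}^2$ and, by convexity of the square, also
$m_{k+1}^2$. Since $t\le\gamma^2$ and $1\le4\gamma^2$, we get
$m_{k+1}^2+bh_{k+1}^2\le2t^k\le8\gamma^{2(k+1)}$.

\medskip\noindent\textbf{GT methods.} Here $a=t^2$ and $b=(1-t)^2$, so
$h_{k+2}=2th_{k+1}-t^2h_k$. Hence
\[
h_k=kt^{k-1}\qquad(k\ge1).
\]
Put $r=(1-t)h_k\ge0$, so that $m_k=t^k-r$. By the binomial theorem,
$t^k+r/2\le(t+\frac{1-t}2)^k\le\gamma^k$. Therefore
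$m_k^2+bh_k^2=(t^k-r)^2+r^2\le8(t^k+r/2)^2\le8\gamma^{2k}$. \qed

\section{Convergence Proof}\label{app:proof}
Let Assumptions \ref{as:net}--\ref{as:noise} hold and let $(v,\gamma)$ be a decay
pair. We abbreviate
\begin{gather*}
\cG_k\define\Ex\|\nabla f(\bar x^k)\|^2,\qquad
\cGb_k\define\Ex\|\agf(\bx^k)\|^2,\qquad
\cE_k\define\frac{L^2}{n}\Ex\|\be^k\|^2,\\
\theta\define\frac{\alpha Lv\lambda_a}{1-\gamma},\qquad
\tau\define\frac{\alpha L}{\lambda_b}.
\end{gather*}
The gradients grow at most linearly, so all these moments are finite by induction.

\subsection{Descent and Consensus Inequalities}\label{app:ineq}
Averaging \eqref{suda} over the agents gives
$\bar x^{k+1}=\bar x^k-\alpha\agf(\bx^k)-\frac\alpha n\sum_iw_i^k$. By Assumption
\ref{as:noise},
\begin{equation}\label{move}
\Ex\|\bar x^{k+1}-\bar x^k\|^2\le\alpha^2(\cGb_k+\sigma^2/n).
\end{equation}

\begin{lemma}[\bfseries Descent inequality]\label{lem:descent}
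If $\alpha L\le\frac12$, then for all $k\ge0$,
\begin{equation}\label{descent}
\Ex f(\bar x^{k+1})\le\Ex f(\bar x^k)-\frac\alpha2\cG_k-\frac\alpha4\cGb_k
+\frac\alpha2\cE_k+\frac{\alpha^2L\sigma^2}{2n}.
\end{equation}
\end{lemma}
\begin{proof}
Smoothness of $f$, unbiasedness, and \eqref{move} give
\[
\Ex f(\bar x^{k+1})\le\Ex f(\bar x^k)
-\alpha\Ex\langle\nabla f(\bar x^k),\agf(\bx^k)\rangle
+\frac{\alpha^2L}2\Big(\cGb_k+\frac{\sigma^2}n\Big).
\]
Twice the expected inner product equals
$\cG_k+\cGb_k-\Ex\|\agf(\bx^k)-\nabla f(\bar x^k)\|^2$. The last expectation is at
most $\cE_k$, by Jensen's inequality and smoothness of the $f_i$.
\end{proof}

\begin{lemma}[\bfseries Consensus inequality]\label{lem:cons}
For all $\alpha>0$ and $k\ge0$,
\begin{equation}\label{cons}
\cE_k\le2v^2\tau^2\zeta_0^2\gamma^{2k}
+2\theta^2(1-\gamma)\bigg[\sigma^2+\sum_{j<k}\gamma^{k-1-j}
\Big(\cE_j+\tau^2\cGb_j+\frac{\tau^2\sigma^2}n\Big)\bigg].
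\end{equation}
\end{lemma}
\begin{proof}
We bound the two sums of Lemma \ref{lem:rep}. By \eqref{erec}, $\hA\bw^j$ is
$\cF^{j+1}$-measurable, and it has mean zero given $\cF^j$. The first term of
$\bp^k$ is deterministic. So the terms of $\bp^k$ are orthogonal in mean square,
and \eqref{row} gives
\[
\Ex\|\bp^k\|^2\le nv^2\left(\frac{\gamma^{2k}\zeta_0^2}{\lambda_b^2}
+\frac{\lambda_a^2\sigma^2}{1-\gamma}\right).
\]
By \eqref{row} and smoothness, the $j$th term of $\bq^k$ has norm at most
$v\lambda_aL\gamma^{k-1-j}s_j$, where
$s_j^2\define\|\be^j\|^2+n\|\bar x^{j+1}-\bar x^j\|^2/\lambda_b^2$. The
Cauchy--Schwarz inequality then gives, on every sample path,
\[
\|\bq^k\|^2\le\frac{v^2\lambda_a^2L^2}{1-\gamma}\sum_{j<k}\gamma^{k-1-j}s_j^2 .
\]
By \eqref{move}, $\frac{L^2}n\Ex s_j^2\le\cE_j+\tau^2(\cGb_j+\sigma^2/n)$.
Inserting these bounds into
$\cE_k\le\frac{2\alpha^2L^2}n(\Ex\|\bp^k\|^2+\Ex\|\bq^k\|^2)$ proves \eqref{cons}.
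\end{proof}

\subsection{Proof of Theorem \ref{thm:nc} (Non-Convex Case)}\label{app:nc}
Condition \eqref{step} says that $\alpha L\le\frac12$, $\theta\le\frac12$, and
$\theta\tau\le\frac14$. Let $\cG,\cGb,\cE$ be the averages of
$\cG_k,\cGb_k,\cE_k$ over $k<K$. Since $\cE_0=0$, we sum \eqref{cons} over
$1\le k<K$ only, and divide by $K$. Using
$2\sum_{k\ge1}\gamma^{2k}\le\frac1{1-\gamma}=\sum_{k\ge0}\gamma^k$, we get
\[
\cE\le R+2\theta^2\cE+2\theta^2\tau^2\cGb,\qquad
R\define\frac{v^2\tau^2\zeta_0^2}{(1-\gamma)K}+2\theta^2(1-\gamma)\sigma^2
+\frac{2\theta^2\tau^2\sigma^2}n.
\]
As $2\theta^2\le\frac12$ and $2\theta^2\tau^2\le\frac18$, it follows that
$\cE\le2R+\frac14\cGb$. Telescoping \eqref{descent} gives
$\cG+\frac12\cGb\le\frac{2\Delta}{\alpha K}+\frac{\alpha L\sigma^2}n+\cE$.
Together, these two bounds yield
\[
4\cG+\cGb\le\frac{8\Delta}{\alpha K}+\frac{4\alpha L\sigma^2}n+8R,
\]
which is \eqref{main}.

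The step size $\alpha=1/(2L\beta+\sigma\sqrt{K/n})$ is at most $1/(2L\beta)$, so
it satisfies \eqref{step}. The rate \eqref{rate} follows from \eqref{main} and
\[
\frac1{\alpha K}=\frac{2L\beta}K+\frac\sigma{\sqrt{nK}},\quad
\frac{\alpha\sigma^2}n\le\frac\sigma{\sqrt{nK}},\quad
4\alpha^4L^2\le\alpha^2\le\frac n{4L^2\beta^2n+\sigma^2K}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:pl} (PL Case)}
Condition \eqref{steppl} says that $3\alpha L\le1-\gamma$, $2\theta^2\le\frac13$,
and $2\theta^2\tau^2(1-\gamma)\le\frac{\alpha L}2$. Set
$Y_0\define2v^2\tau^2\zeta_0^2$ and
$N\define2\theta^2\sigma^2(1-\gamma+\tau^2/n)$. Then \eqref{cons} implies
\begin{equation}\label{conspl}
\cE_k\le N+\gamma^kY_0+\sum_{j<k}\gamma^{k-1-j}
\Big(\frac{1-\gamma}3\cE_j+\frac{\alpha L}2\cGb_j\Big).
\end{equation}
Define $Y_{k+1}\define\gamma Y_k+\frac{1-\gamma}3Y_k+\frac{\alpha L}2\cGb_k$.
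Unrolled, $Y_k$ is the right side of \eqref{conspl} with $N$ deleted and $\cE_j$
replaced by $Y_j$. Since $N+\frac13\cdot\frac32N=\frac32N$, induction gives
$\cE_k\le Y_k+\frac32N$. Also, $3\alpha L\le1-\gamma$ gives
\[
\frac{Y_{k+1}}{2L}\le(1-2\alpha L)\frac{Y_k}{2L}+\frac\alpha4\cGb_k.
\]
Add this to \eqref{descent}; the terms in $\cGb_k$ cancel. By Assumption
\ref{as:pl}, the quantity
$\Phi_k\define\Ex f(\bar x^k)-f^\star+Y_k/(2L)$ therefore satisfies
\[
\Phi_{k+1}\le(1-\alpha\mu)\Phi_k+\frac{3\alpha N}4+\frac{\alpha^2L\sigma^2}{2n},
\quad\text{so}\quad
\Phi_k\le(1-\alpha\mu)^k\Phi_0+\frac{3N}{4\mu}+\frac{\alpha L\sigma^2}{2\mu n}.
\]
Finally, apply the smoothness bound for $f(x_i^k)$ around $\bar x^k$ and average
over $i$. The linear terms sum to zero, so
\[
\frac1n\sum_{i=1}^n\Ex[f(x_i^k)-f^\star]
\le\Ex f(\bar x^k)-f^\star+\frac{\cE_k}{2L}\le\Phi_k+\frac{3N}{4\mu}.
\]
Since $\Phi_0=\Delta+\alpha^2Lv^2\zeta_0^2/\lambda_b^2$, the last two displays give
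\eqref{mainpl}. \qed

\end{document}
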